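# Lower Bounds for Likelihood-Based Posteriors with Local Prior Mass Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang showed that the risk of a tempered posterior is at most a constant $C$ times a quantity determined by the prior mass near the true distribution. We find the cost of this guarantee, required uniformly over models, for every procedure that uses only the prior and the likelihood function. Over models with Hellinger entropy at most $\epsilon^{-2\gamma}$, and for $C\ge2$, the best worst-case Bayes risk in squared Hellinger distance is of order $n^{-1/(1+\gamma)}+C^{-1}\min(1,n^{\gamma-1})$. The standard posterior pays only the first term. For $\gamma<1$, Zhang's family attains this trade-off. We also show that such a procedure can have constants $C_n$ and satisfy Doob's consistency theorem if and only if $C_n\to\infty$. Without a bounded constant, consistency can be reconciled: an explicit data-dependent temperature is consistent both on the Kullback–Leibler support and at almost every parameter of every fixed prior.

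## 1 Introduction

Let $\{p_\theta:\theta\in\Gamma\}$ be a family of densities with prior $\pi$, and let $X_1,\dots,X_n$ be independent draws from an unknown density $q$. Two kinds of guarantee are available for posterior distributions. The first assumes that $q=p_\theta$ with $\theta$ drawn from $\pi$. The standard posterior is then consistent [6], and it inherits the rate of any uniformly good estimator [11]. The second assumes only that $\pi$ gives enough mass to Kullback–Leibler (KL) neighborhoods of $q$.

The standard posterior lacks the second guarantee [4]. Raising the likelihood to a power $\alpha<1$ supplies it. Walker and Hjort [13] proved consistency, and Zhang [14, 15] proved a finite-sample bound valid for every model and prior. Zhang concluded that tempering is the safer choice for a prior that is not fully understood. Later work treats misspecification [5], vanishing powers [9], and data-dependent powers in regular parametric models [10].

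We ask whether a better use of the likelihood could provide both guarantees. We allow any procedure that depends only on the prior and the likelihood function. We prove that Zhang's uniform bound forces every such procedure to lose accuracy on some model with a correct prior, and we determine the worst-case loss up to constants. If the constant in the bound stays bounded, one fixed model makes all these procedures inconsistent at almost every parameter.

The closest lower bounds we know are of two types. The examples in [4] and [15, Section 4.4] defeat particular untempered procedures. We borrow their mechanism, a family of distant densities whose mixture imitates the truth. Robins and Ritov [12] rule out uniform consistency for procedures obeying the likelihood principle in a missing-data problem. Neither type gives a trade-off between two guarantees that are each attainable from the likelihood. Our main step is to hide the mechanism of [4] inside a problem whose prior is correct.

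## 2 Likelihood rules and local bounds

Sample spaces are countably generated and carry a $\sigma$-finite dominating measure. Parameter spaces are standard Borel, and $p_\theta(x)$ is jointly measurable. Write $h^2(p,q)=1-\int\sqrt{pq}$ and
$$L(\theta)=\prod_{i=1}^np_\theta(X_i),\qquad \bar L=\mathbf E_\pi L,\qquad r=L/\bar L .$$
The $\alpha$-posterior $\pi^\alpha$ has $\pi$-density proportional to $r^\alpha$. The standard posterior is $\pi^1$.

A **likelihood rule** specifies, for each $(\Gamma,\pi)$ and $n$, a measurable map from $r\in L^1(\pi)$ to a probability measure $\hat w$ on $\Gamma$. Examples are $\pi^\alpha$ with any power computed from $r$, and two-part minimum description length estimators. The output when $\bar L=0$ will not matter.

More generally, an **$m$-batch rule** fixes a partition of the sample into batches of size at least $m$ and receives the normalized likelihood of each batch. This permits cross-validation by the joint likelihood of each held-out fold. Likelihood rules are the case $m=n$.

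Define the loss, the risk, and the resolvability (compare [3, 14]) by
$$\ell(\hat w,q)=\int h^2(q,p_\theta)\,d\hat w(\theta),\qquad \mathrm{Risk}_n(q)=\mathbf E_X\,\ell(\hat w,q),$$
$$\epsilon_n(q)=-\frac1n\ln\mathbf E_\pi e^{-n\mathbf{KL}(q\|p_\theta)} .$$
For every $\epsilon>0$ we have $\epsilon_n(q)\le\epsilon-n^{-1}\ln\pi(\mathbf{KL}(q\|p_\theta)\le\epsilon)$. Hence $\epsilon_n(q)\to0$ when $q$ is in the KL support, meaning that all these neighborhoods have positive mass.

For a given rule, let $\omega_n(\epsilon)$ be the supremum of $\mathrm{Risk}_n(q)$ over all models, priors and densities $q$ with $\epsilon_n(q)\le\epsilon$. As in [14], $q$ need not belong to the model. The rule is **$C$-local at $n$** if
$$\omega_n(\epsilon)\le C(\epsilon+1/n)\qquad\text{for all }\epsilon\ge0 .$$

Our upper bounds use the statistic
$$\Delta_\alpha=-\frac1n\ln\mathbf E_\pi r^\alpha\ \ge 0,\qquad \Delta_1=0 .$$
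The **switching rule** with power $\alpha$ and threshold $\tau$ returns $\pi^\alpha$ if $\Delta_\alpha\le\tau$, and $\pi^1$ otherwise. The threshold may depend on $r$.

**Proposition 2.1** *Let $\alpha\in[1/2,1)$. The risk of $\pi^\alpha$ is at most $\epsilon_n(q)/(2(1-\alpha))$. If $\tau\ge\tau_0$ for a constant $\tau_0>0$, the risk of the switching rule is at most*
$$\Big(\frac1{2(1-\alpha)}+\frac1{\tau_0}\Big)\epsilon_n(q).$$

*Proof.* Assume $\epsilon_n(q)<\infty$. The first claim is Zhang's. Put $f_\theta(s)=1-\int p_\theta^sq^{1-s}$. Inequality (7) of [14], with $\rho=\alpha$, gives $\mathbf E_X\int f_\theta(\alpha)\,d\pi^\alpha\le\epsilon_n(q)$. Since $f_\theta$ is concave and nonnegative on $(0,1)$, we have $f_\theta(\alpha)\ge2(1-\alpha)h^2(q,p_\theta)$.

Because $\ell\le1$, the second claim follows from Markov's inequality once we show $\mathbf E_X\Delta_\alpha\le\epsilon_n(q)$. With $Z_s=\mathbf E_\pi(L/\prod_iq(X_i))^s$,
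$$n\Delta_\alpha=\alpha\ln Z_1-\ln Z_\alpha. \tag{1}$$
Here $\mathbf E_X\ln Z_1\le0$. Let $w$ be the $\pi$-density proportional to $e^{-n\mathbf{KL}(q\|p_\theta)}$. Jensen's inequality gives
$$-\mathbf E_X\ln Z_\alpha\le\alpha n\,\mathbf E_\pi w\,\mathbf{KL}(q\|p_\theta)+\mathbf E_\pi w\ln w\le n\epsilon_n(q).\qquad\square$$

## 3 Two experiments with nearly the same likelihood function

A *system of length $K$* is a pair $(U,y)\in\mathbb F_2^{K\times d}\times\mathbb F_2^K$. Length zero is allowed. Fix measurable maps $a:\Gamma\to\mathbb F_2^d\cup\{\star\}$ and $\sigma:\Gamma\to[0,1]$.

Given a law $\nu$ for the length, the **parity model** generates an observation as follows. With probability $1-\sigma(\theta)$, it returns a special symbol $\bot$. Otherwise it returns a system with length drawn from $\nu$ and $U$ uniform. The vector $y$ is uniform if $a(\theta)=\star$, and equals $Ua(\theta)$ if not.

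Suppose batch $j$ has $n_j$ observations, none equal to $\bot$. Stack them into one system $(U_j,y_j)$ of length $K_j$. The likelihood of the batch is proportional to
$$\sigma(\theta)^{n_j}\times\begin{cases}1,&a(\theta)=\star,\\ 2^{K_j}\,\mathbf 1(U_ja(\theta)=y_j),&a(\theta)\ne\star.\end{cases} \tag{2}$$
This expression does not record how the equations were divided among the observations. Hellinger distances depend heavily on that division, and we exploit the difference.

Let $\nu_0$ be the law of a length that is zero with probability $1-\eta$ and otherwise uniform on $\{1,\dots,R\}$. A **planted input** is generated by drawing $A$ uniformly from $\mathbb F_2^d$, drawing $n$ lengths from $\nu_0$, taking uniform matrices, and putting $y_j=U_jA$. The rule receives the normalized functions (2).

**Lemma 3.1** *Suppose $\mathbf E_\pi\sigma^n\mathbf 1(a=\star)\ge e^{-n\epsilon}$. For every $m$-batch rule and every $v\in(0,1]$, the output on a planted input satisfies*
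$$\mathbf E\,\hat w(a\ne\star)\le\frac{4\omega_n(\epsilon)}v+\frac nme^{-\eta m}+\frac{nv}R+\frac{n\eta R}d. \tag{3}$$

*Proof.* Let $\nu_1$ be the law of $\xi+\zeta$, where $\xi\sim\nu_0$ and $\zeta\sim\mathrm{Bernoulli}(v)$ are independent. Consider the parity model with length law $\nu_1$. Let $q$ be the law of a system with length law $\nu_1$ and with both $U$ and $y$ uniform.

If $a(\theta)=\star$, then $\mathbf{KL}(q\|p_\theta)=-\ln\sigma(\theta)$. Hence $\epsilon_n(q)\le\epsilon$. If $a(\theta)\neq\star$, then
$$\int\sqrt{qp_\theta}=\sqrt{\sigma(\theta)}\;\mathbf E\,2^{-(\xi+\zeta)/2}\le1-v+v/\sqrt2\le1-v/4 .$$
So under $q$ we have $\mathbf E\,\hat w(a\ne\star)\le4\omega_n(\epsilon)/v$. It remains to bound the total variation distance between the laws of the stacked systems under $q$ and under planting. We do this in two steps.

First, remove the variables $\zeta_i$ from the lengths. Batch $j$ has no nonzero $\xi_i$ with probability at most $e^{-\eta m}$. Otherwise, condition on which $\xi_i$ are nonzero and on all nonzero values but the first. The batch sum of the $\xi_i$ is then uniform on $R$ consecutive integers. Shifting it by $z$ changes its law by at most $z/R$. Averaging over the $\zeta_i$ and summing over at most $n/m$ batches gives the second and third terms of (3).

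Second, replace each uniform $y_j$ by $U_jA$. Stack all batches into a matrix $U$ with $K$ rows. If these rows are linearly independent, $UA$ is uniform. Given $K$, they are dependent with probability at most
$$\min\{1,(2^K-1)2^{-d}\}\le K/d,$$
by convexity on $0\le K\le d$. Since $\mathbf EK\le n\eta R$, this gives the last term. $\square$

Thus, when the right side of (3) is small, a local rule must favor $\star$ on planted inputs. Below we generate these inputs from correct priors under which favoring $\star$ is a mistake.

## 4 The price of a local bound

Let $N(t)$ be the least number of closed $h$-balls of radius $\sqrt t$ that cover the model. Let $\mathcal M_\gamma$ be the class of models with $\ln N(t)\le t^{-\gamma}$ for all $t\in(0,1]$. The *Bayes risk* is $\mathbf E_\pi\mathrm{Risk}_n(p_\theta)$. In this section, $\mathbf E$ refers to the joint law in which $\theta\sim\pi$ and the data come from $p_\theta$.

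We use a standard inequality of Le Cam and Birgé (see [7]). Let two closed $h$-balls be at distance at least $D$, and let $F,F'$ be mixtures of $n$-fold products of their respective members. Then
$$\int\sqrt{FF'}\le e^{-nD^2}. \tag{4}$$
Indeed, balls are closed under mixing, so each conditional density given the past lies in the corresponding ball. Integrating out one coordinate at a time gives a factor of at most $1-D^2$ each time.

**Lemma 4.1** *For every data-dependent $\hat\alpha\in[1/2,1]$ and every $t>0$, the Bayes risk of $\pi^{\hat\alpha}$ is at most*
$$\frac{2\ln N(t)}n+32t+4\,\mathbf E\Delta_{\hat\alpha}.$$

*Proof.* Partition $\Gamma$ into cells $\Gamma_j$, each contained in one of the $N(t)$ balls. Put $\pi_j=\pi(\Gamma_j)$ and $\pi_jF_j=\int_{\Gamma_j}L\,d\pi$, discarding null cells. Let $D_{jk}$ be the distance between balls $j$ and $k$. Define
$$W=\int r(\theta')\,e^{nh^2(p_\theta,p_{\theta'})/2}\,d\pi(\theta').$$
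On $\Gamma_j\times\Gamma_k$ we have $h\le D_{jk}+4\sqrt t$, so $h^2/2\le D_{jk}^2+16t$. Also $\bar L\ge(\pi_jF_j\pi_kF_k)^{1/2}$. By (4),
$$\mathbf EW\le\sum_{j,k}e^{n(D_{jk}^2+16t)}\int\frac{\pi_jF_j\,\pi_kF_k}{\bar L}\le e^{16nt}\Big(\sum_j\sqrt{\pi_j}\Big)^2\le N(t)e^{16nt}.$$
For all $\alpha\in[1/2,1]$ simultaneously, two applications of Jensen's inequality give
$$\frac{\alpha n}2\,\ell(\pi^\alpha,p_\theta)\le\ln\int\big(r(\theta')e^{nh^2(p_\theta,p_{\theta'})/2}\big)^\alpha d\pi(\theta')+n\Delta_\alpha\le\alpha\ln W+n\Delta_\alpha .$$
Divide by $\alpha n/2$, set $\alpha=\hat\alpha$, and use $\mathbf E\ln W\le\ln\mathbf EW$. $\square$

**Lemma 4.2** *For a model in $\mathcal M_\gamma$ with $\gamma<1$, any prior, and any fixed $\alpha\in(0,1]$,*
$$\mathbf E\Delta_\alpha\le\frac{1-\alpha}n\Big(\frac{(16n)^\gamma}{1-\gamma}+4\Big).$$

*Proof.* Since $\mathbf E_\pi r^\alpha=\int r^{\alpha-1}d\pi^1$, Jensen's inequality gives $n\,\mathbf E\Delta_\alpha\le(1-\alpha)\mathbf E\ln r(\theta)$.

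Fix $u\in(0,1)$ and cover the model at scale $t=u/(16n)$. Let $F$ be the $n$-fold product of a center within $\sqrt t$ of $p_\theta$. Let $G$ be the average of the $n$-fold products of all the centers.

On $\{L(\theta)>4F\}$ we have $L(\theta)\le4(\sqrt{L(\theta)}-\sqrt F)^2$, so this event has probability at most $8nt=u/2$. By Markov's inequality, $G>2\bar L/u$ has probability at most $u/2$. Outside these two events, $r(\theta)\le8N(t)/u$.

The $(1-u)$-quantile of $\ln r(\theta)$ is therefore at most $(16n/u)^\gamma+\ln(8/u)$. Integrate over $u$. $\square$

**Theorem 4.1 (Optimal Trade-off)** *Fix $\gamma>0$ and $\beta\ge1$, and put*
$$\psi_n(C)=n^{-1/(1+\gamma)}+\frac{\min(1,n^{\gamma-1})}C .$$
*There are positive constants $c_1,c_2,n_0$, depending only on $\gamma$ and $\beta$, such that the following hold for all $n\ge n_0$ and $C\ge2$.*

*(i) Every $(n/\beta)$-batch rule that is $C$-local at $n$ has Bayes risk at least $c_1\psi_n(C)$ for some prior on a finite model in $\mathcal M_\gamma$.*

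*(ii) The switching rule with $\alpha=1-1/C$ and $\tau=2/C$ is $C$-local. Its Bayes risk is at most $c_2\psi_n(C)$ for every prior on every model in $\mathcal M_\gamma$. If $\gamma<1$, both statements also hold for $\pi^\alpha$.*

*Proof.* For (ii), locality is Proposition 2.1. Apply Lemma 4.1 with $t=n^{-1/(1+\gamma)}$. The switching rule has $\Delta_{\hat\alpha}\le\min(\Delta_\alpha,2/C)$. Use the bound $2/C$ when $\gamma\ge1$. Use Lemma 4.2 when $\gamma<1$, which also covers $\pi^\alpha$.

For (i), we give one model for each term of $\psi_n$.

*The first term.* Put $u=(4n)^{-1/(1+\gamma)}$ and $d=\lfloor u^{-\gamma}\rfloor=\lfloor4nu\rfloor\ge2nu$. Take the parity model on $\Gamma=\mathbb F_2^d$ with $a(\theta)=\theta$, $\sigma=1$, Bernoulli$(u)$ lengths, and the uniform prior. Every density has $h^2\le u$ from the point mass at the empty system. Thus $N(t)=1$ for $t\ge u$, and $\ln N(t)\le d\le t^{-\gamma}$ for $t<u$.

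With probability at least $1/2$, the sample contains fewer than $d$ equations. The posterior is then uniform on at least two points. Distinct parameters have $h^2=u/2$, so every procedure has Bayes risk at least $u/8$.

*The second term.* Put
$$\eta=\frac{\beta\ln(8\beta)}n,\quad d=\lfloor\eta^{-\gamma}\rfloor,\quad R=\Big\lfloor\frac d{8n\eta}\Big\rfloor,\quad v=\min\Big(1,\frac R{8n}\Big),\quad\delta=\frac v{64C}.$$
For $n\ge n_0$ we have $\eta\le1$, $d\ge2$ and $R\ge1$, and $v$ is of order $\min(1,n^{\gamma-1})$. If $\delta<2/n$, the second term of $\psi_n$ is $O(1/n)$ and the first model suffices. So assume $\delta\ge2/n$.

Take the parity model with length law $\nu_0$ on $\Gamma=\mathbb F_2^d\cup\{\star\}$, with $a(\theta)=\theta$. Set $\sigma(\star)=e^{-\delta}$ and $\sigma=1$ elsewhere. Give $\star$ prior mass $1/2$ and spread the rest uniformly. For $t\ge\eta$ we have $N(t)\le2$. For $t<\eta$ we have $\ln N(t)\le\ln(2^d+1)\le d\le t^{-\gamma}$. So the model is in $\mathcal M_\gamma$.

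Given $\theta\ne\star$, the rule receives a planted input. Apply Lemma 3.1 with $\epsilon=\delta+(\ln2)/n$, for which $\omega_n(\epsilon)\le2C\delta$. Each term of (3) is at most $1/8$, so the expected mass placed on $\star$ is at least $1/2$. Only $p_\star$ charges $\bot$, so
$$h^2(p_\theta,p_\star)\ge1-e^{-\delta/2}\ge\delta/4\qquad(\theta\neq\star).$$
The Bayes risk is therefore at least $\delta/16$. $\square$

By Lemma 4.1, the standard posterior has Bayes risk at most $34n^{-1/(1+\gamma)}$ throughout $\mathcal M_\gamma$. On the second model above its Bayes risk is $O(1/n)$, as the choice $t=\eta$ shows.

For example, when $\gamma=1/2$, a bounded local constant changes the worst-case rate from $n^{-2/3}$ to $n^{-1/2}$. For any $\gamma<1$, keeping the standard rate requires $C$ of order at least $n^{\gamma^2/(1+\gamma)}$. In this range, the family of [14] is optimal up to constants along the whole trade-off.

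The restriction to large batches cannot simply be dropped. For two candidate densities, the $\rho$-estimator of [1] uses only their likelihood ratios at the individual observations. Its expected squared Hellinger error is at most a universal constant times the sum of $1/n$ and the squared error of the better candidate. Draw one candidate from each of $\pi^{1/2}$ and $\pi^1$ using half the sample, and select between them using the other half. Since $n\epsilon_n(q)$ is nondecreasing in $n$, this $1$-batch rule is $O(1)$-local. It also has Bayes risk $O(n^{-1/(1+\gamma)})$ on $\mathcal M_\gamma$. The obstruction thus comes from multiplying the individual likelihoods together.

## 5 Consistency for a fixed prior

The hard models of Section 4 change with $n$. We now combine them into a single model. Say that a rule has **Doob's property** if, for every model and prior, $\mathrm{Risk}_n(p_\theta)\to0$ for $\pi$-almost every $\theta$. The standard posterior has this property, and its loss even tends to zero almost surely [6, 7].

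**Theorem 5.1** *(i) Let $I$ be an infinite set of sample sizes, and let $m_n\le n$ satisfy $m_n/\ln n\to\infty$ along $I$. There are a model on a countable sample space and a prior with the following property. Suppose a rule is $m_n$-batch for $n\in I$ and satisfies $\limsup_{n\in I}\omega_n(\epsilon)<1/16$ for some $\epsilon>0$. Then*
$$\limsup_n\mathrm{Risk}_n(p_\theta)>0\quad\text{for $\pi$-almost every }\theta .$$

*(ii) Let $0<\gamma<1$ and $C\ge2$. There are a model in $\mathcal M_\gamma$ and a prior such that every likelihood rule that is $C$-local at all large $n$ satisfies*
$$\limsup_n n^{1-\gamma}\,\mathrm{Risk}_n(p_\theta)>0\quad\text{for $\pi$-almost every }\theta .$$

*Proof. The model.* We will choose increasing sample sizes $n_k$, positive integers $d_k,R_k$, and numbers $\delta_k,\eta_k\in(0,1]$ with $\sum_k\eta_k\le1$.

Under $\pi$, the coordinates $\theta_k\in\mathbb F_2^{d_k}\cup\{\star\}$ are independent. Coordinate $k$ equals $\star$ with probability $2^{-k}$ and is otherwise uniform. Let $\Gamma$ be the set of sequences with finitely many stars, which has full measure. Write $\theta_{<k}=(\theta_1,\dots,\theta_{k-1})$.

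An observation consists of two independent parts.

- The first is a finite set $S$. It contains each $k$ with $\theta_k=\star$ independently with probability $1-e^{-\delta_k}$, and contains no other index.
- The second is a message. With probability $\eta_k$ it has *level* $k$ and equals $(k,\theta_{<k},U,y)$. The length of $(U,y)$ is uniform on $\{1,\dots,R_k\}$, and $U$ is uniform with $d_k$ columns. The vector $y$ is uniform if $\theta_k=\star$, and equals $U\theta_k$ otherwise. With the remaining probability the message is blank.

Our choices will satisfy
$$n_k\sum_{j>k}\eta_j\le2^{-k},\qquad 2^{-k-1}\min_s\pi(\theta_{<k}=s)\ge e^{-n_k\delta_k}. \tag{5}$$

*Reduction to Lemma 3.1.* Fix $k$ and a prefix $s$. Put $n=n_k$, and let $m$ be the lower bound on the batch size. Define
$$a(\theta')=\theta'_k,\qquad\sigma(\theta')=\mathbf 1(\theta'_{<k}=s)\prod_{j\ge k:\ \theta'_j=\star}e^{-\delta_j}.$$
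With prior probability at least $1/2$, no star occurs after position $k$. So (5) gives $\mathbf E_\pi\sigma^n\mathbf 1(a=\star)\ge e^{-2n\delta_k}$.

Condition on $\theta_{<k}=s$. Except with probability $2^{1-k}$, the true parameter has no star from position $k$ on. Given this event, the level-$k$ systems form a planted input, with all other observations counted as length zero.

Suppose also that no message has level above $k$, and that every batch contains a level-$k$ message. We claim that each actual batch likelihood is then proportional to (2). A level-$k$ message forces $\theta'_{<k}=s$. The lower-level messages, the blanks, and the sets $S\cap\{1,\dots,k-1\}$ then contribute a factor common to all remaining $\theta'$. The absence of later indices from $S$ contributes the product in $\sigma$, once per observation. The level-$k$ systems contribute the rest of (2).

Adding the exceptional probabilities to (3), we get, for every $v\in(0,1]$,
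$$\mathbf E[\hat w(\theta'_k\ne\star)\mid\theta_{<k}=s]\le\frac{4\omega_n(2\delta_k)}v+\frac{2n}me^{-\eta_km}+\frac{nv}{R_k}+\frac{n\eta_kR_k}{d_k}+\frac3{2^k}. \tag{6}$$

Suppose the right side is at most $1/4$ for all $k$ in an infinite set $J$. Let $G_k$ be the set of $\theta$ under which $\mathbf E_X\hat w(\theta'_k=\star)\ge1/2$ at sample size $n_k$. Markov's inequality gives $\pi(G_k\mid\theta_{<k})\ge1/2$ for $k\in J$. By Lévy's zero-one law, $\bigcup_{k\in J,\,k\ge k_0}G_k$ has probability one for every $k_0$.

Thus almost every $\theta$ lies in infinitely many of these $G_k$, and it has $\theta_k\ne\star$ for all large $k$. If $\theta_k\ne\star$ and $\theta'_k=\star$, the event $\{k\in S\}$ shows that $h^2(p_\theta,p_{\theta'})\ge1-e^{-\delta_k/2}$. Hence, for almost every $\theta$,
$$\mathrm{Risk}_{n_k}(p_\theta)\ge\delta_k/8\quad\text{for infinitely many }k\in J. \tag{7}$$

*Choices for (i).* Let $\delta_k$ take each of the values $1,1/2,1/3,\dots$ infinitely often. Put $\eta_1=1/2$ and $\eta_k=2^{-k}/n_{k-1}$ for $k\ge2$, which ensures the first part of (5). Choose $n_k\in I$ so large that the second part holds and $n_ke^{-\eta_km_{n_k}}\le2^{-k}$. Then put $R_k=2^kn_k$, $d_k=2^kn_kR_k$ and $v=1$.

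These choices do not depend on the rule, and the right side of (6) is at most $4\omega_{n_k}(2\delta_k)+7\cdot2^{-k}$. Given a rule, choose $i$ with $2/i\le\epsilon$. Let $J$ consist of all sufficiently large $k$ with $\delta_k=1/i$, and apply (7).

*Choices for (ii).* Take $m=n_k$ and
$$\eta_k=\frac5{n_k},\quad d_k=\Big\lfloor\frac{(n_k/10)^\gamma}2\Big\rfloor,\quad R_k=\Big\lfloor\frac{d_k}{100}\Big\rfloor,\quad v=\frac{R_k}{20n_k},\quad\delta_k=\frac v{200C}.$$
Then $\delta_k$ is of order $n_k^{\gamma-1}$, so $\delta_k\to0$ and $n_k\delta_k\to\infty$. By taking $n_1$ large and letting $n_k$ grow fast enough, we can arrange (5) together with
$$\sum_{j>k}(\eta_j+\delta_j)\le\eta_k,\qquad 1+\sum_{j<k}d_j\le d_k .$$
The right side of (6) is at most $0.04+2e^{-5}+0.05+0.05+o(1)$, which is eventually below $1/4$. So (7) gives the claimed rate.

It remains to check the entropy. Given $t\in(0,1]$, let $k$ be the least index with $t\ge2\eta_k$. Group the parameters according to $\theta_{<k}$ and to whether $\theta_k=\star$. Observations from two members of a group can be coupled to differ with probability at most $2\eta_k$. Since $h^2$ is bounded by total variation,
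$$\ln N(t)\le\ln2+\sum_{j<k}d_j .$$
For $k=1$ this is less than $1\le t^{-\gamma}$. For $k>1$ it is at most $2d_{k-1}\le(2\eta_{k-1})^{-\gamma}\le t^{-\gamma}$. $\square$

A rule that is $C$-local along $I$ for a fixed $C$ satisfies the condition on $\omega_n$ in part (i). The next theorem shows that any divergence of the constant, however slow, removes the obstruction to consistency.

**Theorem 5.2** *Let $C_n\ge2$ tend to infinity. Consider the switching rule with $\alpha=1/2$ and*
$$\tau_n=\max\Big\{\frac1{C_n-1},\ \mathbf E_\pi r^{1/n}\Big\}.$$
*It is $C_n$-local at every $n$. Moreover, for every fixed model and prior:*

*(i) for $\pi$-almost every $\theta$, its loss tends to zero almost surely under $p_\theta$;*

*(ii) for every $q$ in the KL support, it almost surely equals $\pi^{1/2}$ for all large $n$. In particular, its loss is $O_p(\epsilon_n(q))$.*

*Proof.* Locality is Proposition 2.1. Write $\Delta=\Delta_{1/2}$ and $\mu_n=\mathbf E_\pi r^{1/n}$.

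For (ii), Markov's inequality and the Borel–Cantelli lemma give $Z_1\le n^2$ eventually. By the strong law and Fubini's theorem, almost surely
$$\Big(L(\theta)\Big/\prod_iq(X_i)\Big)^{1/n}\to e^{-\mathbf{KL}(q\|p_\theta)}\quad\text{for $\pi$-almost every }\theta .$$
Fatou's lemma now gives $\liminf Z_{1/n}>0$, and $e^{n\epsilon}Z_{1/2}\to\infty$ for every $\epsilon>0$. Thus $\mu_n=Z_{1/n}/Z_1^{1/n}$ stays bounded away from zero, while $\Delta\to0$ by (1). The rule therefore eventually returns $\pi^{1/2}$, whose rate is given by Proposition 2.1.

For (i), work under the joint law of $\theta\sim\pi$ and the infinite sample. We prove that almost surely
$$\limsup_n\,[\ell(\pi^{1/2},p_\theta)-2\Delta]\le0, \tag{8}$$
$$\Delta\to0\quad\text{or}\quad\mu_n\to0. \tag{9}$$
These two facts suffice. By (9), $\min(\Delta,\tau_n)\to0$. So (8) controls the loss whenever the rule returns $\pi^{1/2}$, and Doob's theorem controls it at all other times.

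*Proof of (8).* Fix a closed $h$-ball $B$ of radius $\rho$ and positive prior mass. Let $D(\theta')$ be the distance from $p_{\theta'}$ to $B$. Let $F$ be the density of the sample given $p_\theta\in B$, so that $\bar L\ge\pi(B)F$. By (4), the variable $V_n=\mathbf E_\pi r^{1/2}e^{nD^2}$ satisfies
$$\mathbf E[V_n\mid p_\theta\in B]\le\pi(B)^{-1/2}.$$
Hence $V_n\le n^2$ eventually, almost surely on $\{p_\theta\in B\}$. On that event, Jensen's inequality gives
$$\ell(\pi^{1/2},p_\theta)\le8\rho^2+2\int D^2d\pi^{1/2}\le8\rho^2+\frac{2\ln V_n}n+2\Delta .$$
The space of densities is separable, so countably many such balls carry the prior. Letting $\rho\to0$ along a sequence proves (8).

*Proof of (9).* Put $\bar p=\mathbf E_\pi p_\theta$ and $\kappa(\theta)=\mathbf{KL}(p_\theta\|\bar p)$. Fix a countable algebra generating the $\sigma$-field of the sample space. Let $\mathcal G$ be the countable set of densities proportional to $\bar p\varphi$, where $\varphi$ is a positive rational-valued simple function on this algebra. The KL divergence is the supremum of the divergences over finite partitions from a generating algebra [8]. Therefore
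$$\sup_{g\in\mathcal G}\int p_\theta\ln(g/\bar p)=\kappa(\theta).$$
For each $g\in\mathcal G$, Markov's inequality and the Borel–Cantelli lemma give $\bar L\ge n^{-2}\prod_ig(X_i)$ eventually (a device familiar from [2]). By the strong law,
$$\liminf_n\frac1n\ln\frac{\bar L}{\prod_i\bar p(X_i)}\ge\kappa(\theta). \tag{10}$$

Suppose $\kappa(\theta)=\infty$. The arithmetic–geometric mean inequality gives $\mathbf E_\pi(L/\prod_i\bar p(X_i))^{1/n}\le1$. So $\mu_n\le(\prod_i\bar p(X_i)/\bar L)^{1/n}$, which tends to zero by (10).

Suppose $\kappa(\theta)<\infty$. The strong law and (10) give $\limsup n^{-1}\ln r(\theta)\le0$. Fix $\epsilon>0$, and let $E_k$ be the event that $r(\theta)\le e^{\epsilon n}$ for all $n\ge k$. These events cover $\{\kappa<\infty\}$ up to a null set. For $n\ge k$,
$$e^{-n\Delta}=\mathbf E[r(\theta)^{-1/2}\mid X_1,\dots,X_n]\ge e^{-\epsilon n/2}\,\mathbf P(E_k\mid X_1,\dots,X_n).$$
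The last factor converges to $\mathbf P(E_k\mid X_1,X_2,\dots)$, which is almost surely positive on $E_k$. So $\limsup\Delta\le\epsilon/2$ on $\{\kappa<\infty\}$. Since $\epsilon$ is arbitrary, (9) follows. $\square$

**Corollary 5.1** *Let $C_n\ge2$. A likelihood rule that has Doob's property and is $C_n$-local at every $n$ exists if and only if $C_n\to\infty$.*

*Proof.* Sufficiency is Theorem 5.2. If $C_n$ is bounded along an infinite set $I$, apply Theorem 5.1(i) with $m_n=n$. $\square$

## 6 Conclusion

A uniform local prior mass bound has an unavoidable worst-case cost for procedures that see only the prior and the likelihood function. We determined this cost up to constants under polynomial Hellinger entropy. For $\gamma<1$, no other use of the likelihood improves on the trade-off achieved by Zhang's family. If only consistency for each fixed prior is required, a data-dependent choice between the powers $1/2$ and $1$ provides both guarantees.

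Our lower bounds use constructed models with unbounded likelihood ratios, so they do not imply that tempering is harmful in regular problems. We also leave one gap. Single-observation batches remove the conflict with Doob's theorem, while batches much larger than $\ln n$ preserve it. We have not determined where between these sizes the transition occurs.

## References

[1] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46(6B):3767–3804, 2018.

[2] A. R. Barron. The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.*, 13(4):1292–1303, 1985.

[3] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37(4):1034–1054, 1991.

[4] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27(2):536–561, 1999.

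[5] A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47(1):39–66, 2019.

[6] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

[7] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[8] R. M. Gray. *Entropy and Information Theory*. Springer, second edition, 2011.

[9] A. L'Huillier, L. Travis, I. Castillo, and K. Ray. Semiparametric inference using fractional posteriors. arXiv:2301.08158, 2023.

[10] R. Ray, M. Avella Medina, and C. Rush. Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122, 2026.

[11] Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.*, 29(4):619–639, 2014.

[12] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319, 1997.

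[13] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. Ser. B*, 63(4):811–821, 2001.

[14] T. Zhang. Learning bounds for a generalized family of Bayesian posterior distributions. In *Advances in Neural Information Processing Systems 16*, 2004.

[15] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210, 2006.
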